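# Redundant Contexts as Shared Randomness: A Short Proof of the Lee–Bareinboim Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls several variables of a causal system may be allowed to observe more than it needs. Lee and Bareinboim (2020, Theorem 2) gave a graphical criterion under which a set of contexts can be withheld from a set of actions without lowering the best achievable expected reward. Their proof factorizes the reward by do-calculus and then removes the unwanted variables through nested maximizations. In this paper, we prove the full criterion without either step. We replace all the withheld contexts by one random lookup table, drawn before the agent acts. Each table defines a policy that does not observe those contexts, and the chain rule shows that these policies reproduce the original one on average. The argument also gives a stronger conclusion: the averaging preserves the joint distribution of the reward, the actions concerned, and their remaining contexts.

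## 1 Introduction

Every observation that an agent takes into account enlarges the space of policies it has to search. It is therefore useful to read from a causal graph which observations can be ignored. For a single decision, a d-separation test suffices. For several decisions the question is harder, because an observation that says nothing about the reward may still be used to coordinate the actions.

The influence diagram literature has largely studied this question for soluble problems, in which the relevant past is remembered [2, 3]. Related reductions are known for sequential teams [4]. Lee and Bareinboim [1] treat arbitrary mixed policy scopes, with unobserved confounders and no assumption of recall. Their main result [1, Thm. 2] removes many contexts from many actions at once, and their dominance theorem [1, Thm. 3] rests on it. Carey, Lee, and Evans [5] study whether its conditions are necessary, and the framework is reviewed in [6, Sec. 6.2]. The only earlier proof of the criterion that we know is the original one [1, App. E.1].

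A small example, patterned on [1, Fig. 5c], shows the idea of our proof. Let $C$ be a fair bit, and let $Z$ be a copy of $C$ that is flipped with probability $0.2$. Two actions $X_1, X_2$ observe both variables. The reward is $1$ if $X_1\oplus X_2=C$ and $0$ otherwise, so the policy $X_1=Z$, $X_2=Z\oplus C$ earns $1$.

Now withhold $Z$. If each action samples its own substitute from $P(z\mid c)$, the expected reward falls to $0.8^2+0.2^2=0.68$. Suppose instead that we draw a table in advance, with one entry $t(c)\sim P(Z\mid c)$ for each $c$, and let both actions use $t(C)$ in place of $Z$. The actions, $C$, and the reward then have their original joint distribution. Once the table is drawn, the policy observes only $C$. We show that this works in general, even when the withheld contexts are confounded or are affected by earlier actions.

**Contributions** (i) We give a short, self-contained proof of [1, Thm. 2]. The only result we import is the soundness of d-separation. (ii) We strengthen the conclusion from an equality of optimal rewards to an identity of distributions.

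The criterion itself, the use of the chain rule along its order, and the idea of making a withheld variable a function of earlier ones are due to [1]. The other ingredients are classical. Drawing all choices in advance is Kuhn's passage from behavioral to mixed strategies [7], and it appears in causal inference as response functions [8]. Randomness independent of the environment is known to be useless to a single agent [9] or a team [10]. Comparing mechanisms through a switch variable is the standard use of regime nodes [11, 12].

**Preliminaries** Capital letters denote variables, lowercase letters their values, and boldface sets. The environment is a structural causal model (SCM) [13] with endogenous variables $\mathbf V$, exogenous variables $\mathbf U$, causal graph $\mathcal G$, and a real-valued reward $Y\in\mathbf V$. We work in the setting of [1], where distributions are written as sums and optimal rewards as maxima. Thus domains are finite or countable, expected rewards are finite, and the maxima are attained. The last two requirements are automatic for finite domains. We assume no positivity.

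Exogenous variables are drawn as independent root nodes, with a bidirected edge standing for a shared one. We use the following fact [13, Thms. 1.2.4 and 1.4.1].

> **Soundness of d-separation.** If two sets of variables are d-separated by a third in an acyclic graph, then they are conditionally independent given the third in every SCM compatible with that graph.

Members of the conditioning set count as separated from everything, which is harmless because they are conditionally constant. Complete proofs of all our statements are in Appendices A and B.

## 2 Mixed Policies and Implied Variables

We first recall the framework of [1].

**Definition 1 (Scope and Policy).** A *mixed policy scope* $\mathcal S$ consists of a set of actions $\mathbf X(\mathcal S)\subseteq\mathbf V\setminus\{Y\}$ and a set of contexts $\mathbf C_X\subseteq\mathbf V\setminus\{X,Y\}$ for each action $X$. The graph $\mathcal G_{\mathcal S}$, in which the edges into each action $X$ are replaced by edges from $\mathbf C_X$, must be acyclic. A *policy* $\boldsymbol\pi\sim\mathcal S$ replaces the mechanism of each action by a rule $\pi(x\mid\mathbf c_X)$. The policy is *deterministic* if every rule is a function, written $x=\pi_X(\mathbf c_X)$.

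We write $P_{\boldsymbol\pi}$ for the resulting distribution, $\mu_{\boldsymbol\pi}$ for the expected reward, and $\mu^*_{\mathcal S}=\max_{\boldsymbol\pi\sim\mathcal S}\mu_{\boldsymbol\pi}$. The following fact is standard and is also [1, Prop. 1].

**Proposition 1.** *Some deterministic policy $\boldsymbol\pi\sim\mathcal S$ attains $\mu^*_{\mathcal S}$.*

Under a deterministic policy, the contexts of an action reveal its value. Accordingly, the set $\lceil\mathbf T\rceil$ of variables *implied* by $\mathbf T$ is the smallest superset of $\mathbf T$ closed under the following rule.

**(a)** If $X\in\mathbf X(\mathcal S)$ and the set contains $\mathbf C_X$, then it contains $X$.

## 3 Removing Contexts under Optimality

The criterion concerns the following objects:

- actions $\mathbf X'\subseteq\mathbf X(\mathcal S)$, whose contexts are $\mathbf C_{\mathbf X'}=\bigcup_{X\in\mathbf X'}\mathbf C_X$;
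- contexts to be kept, $\mathbf C'\subseteq\mathbf C_{\mathbf X'}\setminus\mathbf X'$, and the set $\mathbf A=\mathbf X'\cup\mathbf C'$;
- endogenous variables to be withheld, $\mathbf Z$, disjoint from $\mathbf A$ and containing $\mathbf C_{\mathbf X'}\setminus\mathbf A$;
- exogenous variables $\mathbf U'$, and a total order $\prec$ on $\mathbf A\cup\mathbf Z$.

Let $\mathbf W=\mathbf U'\cup\mathbf A\cup\mathbf Z$, and extend the order by placing $\mathbf U'$ first. A subscript $\prec V$ selects the members of a set that precede $V$.

For $X\in\mathbf X'$, the kept contexts are $\mathbf K_X=\mathbf C_X\setminus\mathbf Z\subseteq\mathbf A$. The *reduced scope* $\mathcal S'$ is obtained from $\mathcal S$ by replacing $\mathbf C_X$ with $\mathbf K_X$ for each $X\in\mathbf X'$. It is a scope because deleting edges creates no cycle. Finally, let $\mathcal H$ be $\mathcal G_{\mathcal S}$ with a new root $R_X\to X$, called a *regime node*, for each $X\in\mathbf X'$.

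The first three conditions are the graphical hypotheses of [1, Lemma 1].

**(C1)** $(Y\perp\!\!\!\perp \mathbf R_{\mathbf X'}\mid\lceil\mathbf A\rceil)_{\mathcal H}$.

**(C2)** $(C\perp\!\!\!\perp \mathbf R_{\mathbf X'_{\prec C}},\mathbf Z_{\prec C},\mathbf U'\mid\lceil\mathbf A_{\prec C}\rceil)_{\mathcal H}$ for each $C\in\mathbf C'$.

**(C3)** For each $X\in\mathbf X'$, the set $\mathbf W_{\prec X}$ contains $\mathbf C_X$ and contains no descendant of $X$ in $\mathcal G_{\mathcal S}$.

For the fourth, let $\boldsymbol\pi\sim\mathcal S$ be deterministic and put $Q=P_{\boldsymbol\pi}$. For each $Z\in\mathbf Z$, choose $\mathbf V_Z\subseteq\mathbf W_{\prec Z}$ such that

$$Q(z\mid\mathbf w_{\prec Z})=Q(z\mid\mathbf v_Z)\qquad\text{whenever }Q(\mathbf w_{\prec Z})>0.\tag{1}$$

Let $\mathsf{fixed}(\mathbf T)$ be the smallest superset of $\mathbf T$ closed under rule (a) and the following rule.

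**(b)** If $Z\in\mathbf Z$ and the set contains $\mathbf V_Z\setminus\mathbf U'$, then it contains $Z$.

This is the set that [1, Thm. 2] computes by iteration. The last condition is:

**(C4)** $\mathbf C_X\subseteq\mathsf{fixed}(\mathbf K_X)$ for each $X\in\mathbf X'$.

We assume (C1)–(C4) from now on.

### 3.1 Replacing Contexts by a Table

The table of the introductory example generalizes as follows.

**Definition 2 (History and Table).** A *history* is a value $\mathbf w$ of $\mathbf W$ with $Q(\mathbf w)>0$. A *table* $t$ consists of a value $t_0$ of $\mathbf U'$ and, for each $Z\in\mathbf Z$, a function $t_Z$ from values of $\mathbf V_Z$ to values of $Z$. The table *fits* $\mathbf w$ if $\mathbf u'=t_0$ and $z=t_Z(\mathbf v_Z)$ for every $Z\in\mathbf Z$.

Whenever a history $\mathbf w$ is given, symbols such as $\mathbf a$, $\mathbf u'$, and $\mathbf v_Z$ denote its components.

Let $\tau$ be the random table with independent entries $\tau_0\sim Q(\mathbf U')$ and $\tau_Z(\mathbf v_Z)\sim Q(Z\mid\mathbf v_Z)$. Entries with $Q(\mathbf v_Z)=0$ receive a default value. A history constrains $\tau_0$ and exactly one entry of each $\tau_Z$, so

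$$\Pr(\tau\text{ fits }\mathbf w)=Q(\mathbf u')\prod_{Z\in\mathbf Z}Q(z\mid\mathbf v_Z).\tag{2}$$

Condition (C4) turns each table into a policy for the reduced scope.

**Lemma 1.** *For every table $t$ there is a deterministic policy $\boldsymbol\rho^t\sim\mathcal S'$, equal to $\boldsymbol\pi$ outside $\mathbf X'$, such that $x=\rho^t_X(\mathbf k_X)$ for every $X\in\mathbf X'$ and every history that $t$ fits.*

By (1), the right side of (2) collects the factors of $\mathbf U'$ and $\mathbf Z$ in the chain rule for $Q(\mathbf w)$. Conditions (C2) and (C3) identify the remaining factors with the chain rule for $P_{\boldsymbol\rho^t}(\mathbf a)$, and (C1) takes care of the reward.

**Lemma 2.** *If $t$ fits a history $\mathbf w$, then for every $y$,*

$$Q(\mathbf w)\,Q(y\mid\mathbf a)=\Pr(\tau\text{ fits }\mathbf w)\,P_{\boldsymbol\rho^t}(y,\mathbf a).\tag{3}$$

Summing over histories yields the criterion.

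**Theorem 1.** *Let $\boldsymbol\pi\sim\mathcal S$ be deterministic, and suppose that (C1)–(C4) hold. Then*

$$P_{\boldsymbol\pi}(y,\mathbf a)=\mathbb E_\tau\big[P_{\boldsymbol\rho^\tau}(y,\mathbf a)\big]\qquad\text{for all }y,\mathbf a.\tag{4}$$

*In particular, if $\boldsymbol\pi$ is optimal for $\mathcal S$, then $\mu^*_{\mathcal S'}=\mu^*_{\mathcal S}$.*

The last assertion is [1, Thm. 2], where $Q$ likewise comes from a deterministic optimal policy. That statement also assumes that $\mathcal S$ is non-redundant, that $\mathbf C'\ne\mathbf C_{\mathbf X'}\setminus\mathbf X'$, and that each $\mathbf V_Z$ is minimal. We need none of these assumptions.

To illustrate the theorem when a withheld context depends on an action, we use a graph patterned on [1, Fig. 4]. It has no confounding, and its edges are

$$C_3\to X_2,\qquad C_1,C_3,X_2\to C_2,\qquad C_1,C_2\to X_1,\qquad C_1,X_1,X_2\to Y.$$

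Take $\mathbf X'=\{X_1,X_2\}$, $\mathbf C'=\{C_1\}$, $\mathbf Z=\{C_2,C_3\}$, $\mathbf U'=\emptyset$, and the order $C_3,C_1,X_2,C_2,X_1$. The four conditions hold with $\mathbf V_{C_3}=\emptyset$ and $\mathbf V_{C_2}=\{C_1,C_3,X_2\}$. A table consists of a constant $c_3$ and a function $t_{C_2}$. On the histories it fits, the actions are

$$x_2=\pi_{X_2}(c_3),\qquad x_1=\pi_{X_1}\big(c_1,\,t_{C_2}(c_1,c_3,x_2)\big).$$

Hence $X_2$ needs no observation, and $X_1$ needs only $C_1$.

## 4 Comparison with the Original Proof

The proof in [1] has four stages. It derives an interventional formula for the expected reward (Eqs. 27–39 there). It factorizes the reward using all three rules of do-calculus (Eqs. 69–80). It then eliminates $\mathbf U'$ and the members of $\mathbf Z$ in turn, substituting each maximizer into the later ones. Finally, it argues that the composed maximizers depend only on the kept contexts.

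Our proof compares two policies directly, so it needs no interventional distributions and neither do-calculus derivation. One average over $\tau$ replaces the nested maximizations. We also never compose the new decision rules: Lemma 1 only observes that the set of variables on which two runs agree is closed under rules (a) and (b).

Events of probability zero, which are common under deterministic policies, cause no extra work. We compute only along histories of positive probability, which gives "$\le$" in (4). Equality follows because both sides have total mass one. We therefore never have to analyze what the new policy would do in a situation that the old one cannot reach.

## 5 Conclusions

We proved the Lee–Bareinboim criterion by showing that the contexts it removes can be replaced by randomness shared before the agent acts. The replacement preserves the joint distribution of the reward, the actions concerned, and their kept contexts. Equality of the optimal rewards follows because an average cannot exceed a maximum. We have not addressed whether the criterion is complete, a question studied in [5].

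## A Deterministic Policies

**Proposition 1.** *Some deterministic policy $\boldsymbol\pi\sim\mathcal S$ attains $\mu^*_{\mathcal S}$.*

*Proof.* Take an optimal policy and draw in advance, independently, its response for every action and every value of that action's contexts. By acyclicity, the draws for $X$ are independent of the variables generated before $X$. Looking up the response is therefore equivalent to sampling it on the spot. Thus $\mu^*_{\mathcal S}$ is an average of expected rewards of deterministic policies. None of these exceeds $\mu^*_{\mathcal S}$, so one of them equals it. $\square$

## B Removing Contexts under Optimality

**Lemma 1.** *For every table $t$ there is a deterministic policy $\boldsymbol\rho^t\sim\mathcal S'$, equal to $\boldsymbol\pi$ outside $\mathbf X'$, such that $x=\rho^t_X(\mathbf k_X)$ for every $X\in\mathbf X'$ and every history that $t$ fits.*

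*Proof.* Take two histories that $t$ fits. Extend each to a *run*, that is, a value of $\mathbf U\cup\mathbf V$ with positive probability under $Q$. Let $\mathbf E$ be the set of variables on which the two runs agree.

The set $\mathbf E$ is closed under (a), because both runs obey the deterministic policy $\boldsymbol\pi$. It is closed under (b), because both satisfy $\mathbf u'=t_0$ and $z=t_Z(\mathbf v_Z)$. If $\mathbf K_X\subseteq\mathbf E$ for some $X\in\mathbf X'$, then (C4) gives $\mathbf C_X\subseteq\mathsf{fixed}(\mathbf K_X)\subseteq\mathbf E$, and so $X\in\mathbf E$.

Among the histories that $t$ fits, $x$ is therefore a function of $\mathbf k_X$. Let $\rho^t_X$ be this function, with a fixed default value at arguments that do not occur. $\square$

**Lemma 2.** *If $t$ fits a history $\mathbf w$, then for every $y$,*

$$Q(\mathbf w)\,Q(y\mid\mathbf a)=\Pr(\tau\text{ fits }\mathbf w)\,P_{\boldsymbol\rho^t}(y,\mathbf a).\tag{3}$$

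*Proof.* Write $\boldsymbol\rho=\boldsymbol\rho^t$. We show, in the order $\prec$, that

$$Q(v\mid\mathbf w_{\prec V})=P_{\boldsymbol\rho}(v\mid\mathbf a_{\prec V})\qquad\text{for every }V\in\mathbf A.\tag{5}$$

The left sides are positive because $Q(\mathbf w)>0$. At each step, the earlier instances of (5) thus ensure that $P_{\boldsymbol\rho}(\mathbf a_{\prec V})>0$.

If $V=X\in\mathbf X'$, both sides equal $1$. Indeed, (C3) gives $\mathbf C_X\subseteq\mathbf W_{\prec X}$ and $\mathbf K_X\subseteq\mathbf A_{\prec X}$, and $\pi_X(\mathbf c_X)=x=\rho_X(\mathbf k_X)$ by Lemma 1.

If $V=C\in\mathbf C'$, make $R_X$ an independent fair coin for each $X\in\mathbf X'_{\prec C}$. Let $X$ follow $\pi_X$ on heads and $\rho_X$ on tails, and let all other actions follow $\boldsymbol\pi$. This model is compatible with $\mathcal H$; call its distribution $\tilde P$. Every action outside $\mathbf A_{\prec C}$ is still a function of its contexts, so conditioning on $\mathbf A_{\prec C}$ is the same as conditioning on $\lceil\mathbf A_{\prec C}\rceil$. Soundness of d-separation and (C2) give

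$$\tilde P(c\mid\mathbf a_{\prec C},\mathbf z_{\prec C},\mathbf u',\text{all heads})=\tilde P(c\mid\mathbf a_{\prec C})=\tilde P(c\mid\mathbf a_{\prec C},\text{all tails}).$$

Given all heads, the policy is $\boldsymbol\pi$. Given all tails, it differs from $\boldsymbol\rho$ only at actions of $\mathbf X'$ that come after $C$. By (C3), these actions have no descendants in $\mathbf A_{\prec C}\cup\{C\}$, so that set has the same distribution as under $\boldsymbol\rho$. Hence the conditioning events have positive probability, and the two outer terms are the two sides of (5).

Multiplying (5) over $\mathbf A$ shows that $P_{\boldsymbol\rho}(\mathbf a)>0$. Together with the chain rule, (1), and (2), it gives

$$Q(\mathbf w)=Q(\mathbf u')\prod_{Z\in\mathbf Z}Q(z\mid\mathbf v_Z)\prod_{V\in\mathbf A}Q(v\mid\mathbf w_{\prec V})=\Pr(\tau\text{ fits }\mathbf w)\,P_{\boldsymbol\rho}(\mathbf a).$$

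Finally, put such coins on all of $\mathbf X'$. Then $\mathbf A$ determines $\lceil\mathbf A\rceil$, and (C1) gives

$$Q(y\mid\mathbf a)=\tilde P(y\mid\mathbf a,\text{all heads})=\tilde P(y\mid\mathbf a,\text{all tails})=P_{\boldsymbol\rho}(y\mid\mathbf a).$$

The product of the last two displays is (3). $\square$

**Theorem 1.** *Let $\boldsymbol\pi\sim\mathcal S$ be deterministic, and suppose that (C1)–(C4) hold. Then*

$$P_{\boldsymbol\pi}(y,\mathbf a)=\mathbb E_\tau\big[P_{\boldsymbol\rho^\tau}(y,\mathbf a)\big]\qquad\text{for all }y,\mathbf a.\tag{4}$$

*In particular, if $\boldsymbol\pi$ is optimal for $\mathcal S$, then $\mu^*_{\mathcal S'}=\mu^*_{\mathcal S}$.*

*Proof.* Fix $y$ and $\mathbf a$ with $Q(\mathbf a)>0$. A table fits at most one history extending $\mathbf a$, because it dictates $\mathbf u'$ and then each $z$ in the order $\prec$. Summing over the histories that extend $\mathbf a$ and applying Lemma 2, we obtain¹

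$$Q(y,\mathbf a)=\sum_{\mathbf w}Q(\mathbf w)\,Q(y\mid\mathbf a)=\sum_{\mathbf w}\mathbb E_\tau\big[\mathbf 1\{\tau\text{ fits }\mathbf w\}\,P_{\boldsymbol\rho^\tau}(y,\mathbf a)\big]\le\mathbb E_\tau\big[P_{\boldsymbol\rho^\tau}(y,\mathbf a)\big].$$

The inequality between the two ends also holds when $Q(\mathbf a)=0$. Both ends sum to $1$ over $(y,\mathbf a)$, so they are equal everywhere. This proves (4).

If $\boldsymbol\pi$ is optimal, taking the mean of $Y$ in (4) gives

$$\mu^*_{\mathcal S}=\mu_{\boldsymbol\pi}=\mathbb E_\tau[\mu_{\boldsymbol\rho^\tau}]\le\mu^*_{\mathcal S'}.$$

Conversely, every policy for $\mathcal S'$ is a policy for $\mathcal S$ that ignores some contexts, so $\mu^*_{\mathcal S'}\le\mu^*_{\mathcal S}$. $\square$

¹ For finite domains, $\mathbb E_\tau$ is a finite sum. For countable domains, the integrand is measurable. Each event $\{\rho^\tau_X(\mathbf k_X)=x\}$ is built by countable unions and complements from the events $\{\tau\text{ fits }\mathbf w\}$, and $P_{\boldsymbol\rho^\tau}(y,\mathbf a)$ depends only on the finitely many outputs of these rules at the arguments specified by $\mathbf a$.
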